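# On the memory needed for reachability with hitting constraints: An exact trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximizing the probability of reaching an absorbing target, subject to upper bounds on the probabilities of hitting $k\ge1$ obstacle sets that need not be absorbing. The state space is countable and each state has finitely many actions. We determine the fraction of the optimal value that time-homogeneous randomized controllers with $M$ memory modes can secure in the worst case while meeting all the bounds. It is
$$\min\Big\{1,\frac{(M-2^k+1)^+}{k+1}\Big\}.$$
A family of finite models with a single decision state shows that this fraction cannot be improved. With $2^k+k$ modes every policy is matched without any loss, so an optimal controller exists whenever an optimal policy does. Finally, an example with infinitely many actions shows that no finite memory suffices in that case.

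## 1 Introduction

A common specification for a Markov Decision Process (MDP) asks the system to reach a target while keeping the risk of certain accidents below given levels. When the process continues after an accident, a good policy must remember part of its past. This work determines how much.

Let $\mathbb X$ be a countable state space, $A\subset\mathbb X$ a set of absorbing states, and $B_1,\dots,B_k\subset \mathbb X\setminus A$ the obstacles. Write $\tau_C$ for the hitting time of a set $C$. Given an initial distribution $\nu$ and budgets $\epsilon_1,\dots,\epsilon_k$, we consider
$$
V=\sup_\pi P^\pi_\nu(\tau_A<\infty)\quad\text{s.t.}\quad P_\nu^\pi(\tau_{B_i}<\infty)\le\epsilon_i,\quad i=1,\dots,k. \tag{P}
$$

Ávila and Junca [1] introduced this problem for $k=1$. They showed that the current state is not enough information, added a bit recording whether the obstacle has been hit, and obtained a linear program for finite models. They also stated that policies depending only on the state and this bit suffice in countable models.

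That statement is correct if the policy may also use a clock. Without one it fails in a three-state example of Omidi, Begum, Petrik and Yoon [10], who repair it for finite models with a random switch between two stationary policies. The same phenomenon is classical for constrained multichain problems, see [7, 9, 3]. To compare all such designs we use the following standard notion.

**Definition 1.** A *controller with $M$ modes* consists of a set of $M$ modes and three stochastic kernels that do not depend on time. The first draws the initial mode $m_0$ given $X_0$. The second draws the action $U_t$ given $(X_t,m_t)$. The third draws $m_{t+1}$ given $(X_t,m_t,U_t,X_{t+1})$. We denote by $V_M$ the supremum in (P) over these controllers, with $V_M=0$ if none is feasible.

Finite models with several reachability objectives are treated in [4], and exponential memory is known to be necessary for non-absorbing targets [13]. For (P) in a finite model, recording the obstacles already hit and applying the two-mode policies of [3] gives a bound of $2^{k+1}$ modes. Exact memory bounds are known for generalized reachability in non-stochastic games [6].

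In countable models, memory is well understood for a single reachability or safety objective [11, 8]. The usual passage from occupation measures to stationary policies, on which the constrained theory rests, can fail there [5]. We know of no earlier finite bound for (P) in countable models, nor of an exact bound in finite ones.

**Theorem 2.** *Let $k,M\geq1$ and*
$$\gamma_k(M)=\min\Big\{1,\frac{(M-2^k+1)^+}{k+1}\Big\}.$$

1. *In every feasible instance of (P) with countable state space and finite action sets, $V_M\ge\gamma_k(M)V$.*
2. *In every such instance, each feasible policy is matched by a feasible controller with $2^k+k$ modes whose probability of reaching $A$ is at least as large.*
3. *For every $\eta>0$ there is a finite instance with $V>0$ and $V_M\le(\gamma_k(M)+\eta)V$ for all $M$.*

The contributions are the following:

(i) We give a lower bound that is sharp for every $k$ and every $M$. In the worst case the first $2^k-1$ modes secure nothing, and each of the next $k+1$ adds exactly $1/(k+1)$ of the optimum. For the problem of [1], one, two and three modes secure the fractions $0$, $1/2$ and $1$. Thus one bit is insufficient however it is used.

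(ii) We prove the matching guarantees in countable models, with no recurrence, absorption or Slater condition. The main step replaces any policy, without error, by one that deviates from a stationary policy only at finitely many states and times (Proposition 6). Finiteness of the action sets cannot be dropped (Proposition 12).

Section 2 fixes the framework. Section 3 constructs the examples. Section 4 reduces (P) to a finite linear program and proves part 2, and Section 5 proves part 1. Sections 6 and 7 discuss infinite action sets and open questions. Two proofs are deferred to the appendices.

## 2 Markov control model and labels

### 2.1 Markov Decision Processes

Each $x\in\mathbb X$ has a nonempty set of actions $\mathbb U(x)$, finite except in Section 6, and $Q(\cdot|x,u)$ is the transition kernel. Policies may be randomized and history dependent. They may also use private randomness, since conditioning on the observed history gives an ordinary policy with the same law. In particular, controllers and mixtures of policies are policies.

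Besides basic facts on Markov chains and linear programs, we use one known result.

**Theorem 3** (Ornstein [11]; see also [12, Section 7.2]). *Consider a countable MDP with nonnegative rewards whose optimal expected total reward $w$ is bounded. For every $\eta>0$ some stationary deterministic policy has expected total reward at least $(1-\eta)w(x)$ from every state $x$.*

**Remark 4.** All kernels of a controller see the state that accompanies each mode, so modes can be renamed separately at each state. Hence a controller for which at most $M$ modes can occur at any given state is equivalent to one with $M$ modes.

### 2.2 Labels

We use the augmentation of [1]. Let $[k]=\{1,\dots,k\}$. The *label* at time $t$ is $S_t=\{i:\tau_{B_i}\le t\}$, and it can only grow. The process $Y_t=(X_t,S_t)$ is a countable MDP, whose kernel we also call $Q$.

Define a reward $r((x,S),u)\in\mathbb R_{\ge0}^{k+1}$ by
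$$r_0=\mathbf 1_{\{x\notin A\}}Q(A|x,u),\qquad r_i=\mathbf 1_{\{i\notin S\}}Q(B_i|x,u).$$
The $k+1$ probabilities in (P) equal $(\nu(A),\nu(B_1),\dots,\nu(B_k))$ plus the expected total reward. From any state and under any policy, the expected total reward has $\ell_1$ norm at most $k+1$.

## 3 The lower bound

Fix $k$ and a small $\delta>0$ with $k^2\delta\le1/2$. In this section the constants in $O(\cdot)$ depend only on $k$. Put $T_i=[k]\setminus\{i\}$.

The model has a *hub*, a target state, an absorbing dead state, and corridors. *Passing through* $H\subset[k]$ means traversing a deterministic corridor with one state in $B_i$ for each $i\in H$. The obstacles are pairwise disjoint, and only the hub has more than one action.

Initially a set $S\subset[k]$, called the *type*, is drawn. Each $S\ne[k]$ has probability $p$ and $[k]$ has probability $p\delta$, where $p=(2^k-1+\delta)^{-1}$. The process passes through $S$ and arrives at the hub, where the actions are the following.

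| Action | Passes through | Then goes to |
|---|---|---|
| $\mathrm{leave}_S$, for $\lvert S\rvert\le k-2$ | $S$, and each other index independently with probability $(k-\lvert S\rvert)\delta$ | the dead state |
| $\mathrm{wait}_i$, for $i\in[k]$ | $T_i$ | the hub |
| $\mathrm{go}_i$, for $i\in[k]$ | $T_i$, and $i$ with probability $\delta^3$ | the target with probability $2\delta$, else the dead state |
| $\mathrm{go}_0$ | $[k]$ | the target |

Consider the following policy $\pi^*$. A type $S$ with $|S|\le k-2$ plays $\mathrm{leave}_S$. Type $T_i$ tosses one fair coin, and either plays $\mathrm{go}_i$ or plays $\mathrm{wait}_i$ forever. Type $[k]$ plays $\mathrm{go}_0$. We set $\epsilon_i=P^{\pi^*}_\nu(\tau_{B_i}<\infty)$, so that
$$V\ge(k+1)p\delta. \tag{1}$$

**Theorem 5.** *For all sufficiently small $\delta$, every feasible controller in this model has $M\ge2^k-1$ modes and reaches the target with probability at most $p\delta\,(M-2^k+1+O(\delta))$.*

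*Proof.* Consider the following pairwise disjoint events concerning the actions at the hub:

- $E_S$, for $|S|\le k-2$: the first action is $\mathrm{leave}_S$.
- $W_i$: the action is $\mathrm{wait}_i$ forever.
- $G_i$: the action is $\mathrm{wait}_i$ finitely many times, possibly none, and then $\mathrm{go}_i$.
- $G_0$: the action $\mathrm{go}_0$ is eventually played.

Put $E_{T_i}=W_i\cup G_i$. For $S\neq[k]$, let $d_S$ be the probability that $E_S$ fails given type $S$. Let $\theta_i$ be the probability of $G_i$ given type $T_i$.

*Consequences of the budgets.* Let $|S|=s\le k-2$. By playing $\mathrm{leave}_S$, type $S$ hits $(k-s)^2\delta$ new obstacles on average. Playing $\mathrm{leave}_{S'}$ with $S'\subsetneq S$ raises this by at least $\delta$. Every other first action surely hits a new obstacle, and so raises it by at least $1/2$. Let $d'_S$ be the probability, given type $S$, of a first action of this last kind.

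Type $T_i$ hits $B_i$ with probability at least $\delta^3\theta_i+\delta d_{T_i}$. Indeed, every action other than $\mathrm{wait}_i$ and $\mathrm{go}_i$ hits $B_i$ with probability at least $\delta$.

Summing the $k$ constraints and dividing by $p$ therefore gives
$$\sum_{|S|\le k-2}\Big(\delta(d_S-d_S')+\frac{d'_S}2\Big)+\sum_{i}\big(\delta^3\theta_i+\delta d_{T_i}\big)\le\frac{k\delta^3}2 .$$
Hence $d_S\le k\delta^2/2$ for all $S\neq[k]$, and $\sum_Sd_S'\le k\delta^3$.

A type $S$ with $i\notin S$ and $|S|\le k-2$ hits $B_i$ with probability at least $(1-d_S')(k-|S|)\delta$. So the $i$-th constraint gives $\delta^3\theta_i\le\delta^3/2+k\delta\sum_Sd'_S$, that is,
$$\theta_i\le\tfrac12+k^2\delta. \tag{2}$$
In particular, $W_i$ has positive probability when $\delta$ is small.

*Modes forced by feasibility.* Let $P_m$ be the law of the future from the hub in mode $m$. It does not depend on the type. Call $m$ *$S$-typical* if $P_m(E_S)\ge1-\delta$. No mode is typical for two types. By Markov's inequality, type $S$ first arrives at the hub in a mode that is not $S$-typical with probability at most $d_S/\delta\le k\delta/2$. Thus each type with $|S|\le k-2$ has a typical mode.

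Next, let $\alpha=\max_mP_m(W_i)>0$. The Markov property gives
$$P_m(W_i)\le\alpha\,P_m(\text{the first $n$ actions are }\mathrm{wait}_i).$$
Letting $n\to\infty$ yields $\alpha\le\alpha^2$. Hence some mode has $P_m(W_i)=1$, and this mode is $T_i$-typical. We have found $(2^k-k-1)+k=2^k-1$ distinct modes.

*Modes needed to reach the target.* Say that $T_i$ is *served* if some $T_i$-typical mode has $P_m(G_i)>0$. Say that $[k]$ is served if some mode has $P_m(G_0)>\delta$; such a mode is typical for no type. These witnessing modes differ from each other and from the $2^k-1$ modes above. So at most $M-2^k+1$ types are served.

It remains to add the contributions of the types to the probability of reaching the target.

- A type with $|S|\le k-2$ contributes at most $pd_S=O(p\delta^2)$.
- Type $T_i$ contributes at most $p(2\delta\theta_i+d_{T_i})$, which is at most $p\delta+O(p\delta^2)$ by (2). If it is not served, then $\theta_i\le k\delta/2$ and it contributes $O(p\delta^2)$.
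- Type $[k]$ contributes at most $p\delta$. If it is not served, it contributes at most $p\delta(\delta+2\delta)$. ∎

Together with (1), letting $\delta\to0$ proves part 3 of Theorem 2.

## 4 A finite linear program for countable models

### 4.1 Finitely many deviations

Truncating a policy changes its probabilities slightly, which may destroy feasibility or optimality. The next result, proved in Appendix A, has no such error.

**Proposition 6.** *For every policy $\pi$ there are a stationary deterministic policy $\sigma$ of the augmented model, a finite set $F$ of augmented states, an integer $N$ and a policy $\pi'$ such that:*

1. *$\pi'$ and $\pi$ have the same $k+1$ probabilities in (P);*
2. *$\pi'$ plays $\sigma(Y_t)$ whenever $t\ge N$ or $Y_t\notin F$.*

Fix a feasible $\pi$ and these objects. We may assume that $F$ contains no target states.

### 4.2 Flows

A *shelter* is a recurrent class of the chain induced by $\sigma$ that lies outside the target. It may be infinite. Since labels only grow, a shelter has the form $R=C\times\{S\}$. From any state of $R$, the policy $\sigma$ visits all of $R$ almost surely and collects no reward. We treat a shelter as a single point, as is customary for end components [2].

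A *node* is either a state of $F$ that is transient under $\sigma$, or a shelter that meets $F$. A *move* is a pair $e=(y,u)$ with $y\in F$, excluding $(y,\sigma(y))$ when $y$ is in a shelter. It belongs to the node containing $y$. Executing $e$ means playing $u$ and then following $\sigma$ until the first later time at which the process is in a node, or forever if there is no such time. There are finitely many nodes and moves.

Let $p_e(\xi)$ be the probability that $e$ ends in the node $\xi$, and let $r_e\in\mathbb R^{k+1}_{\ge0}$ be its expected reward. Define $p_\circ$ and $r_\circ$ in the same way for the initial segment, which follows $\sigma$ up to the first time $t\geq 0$ in a node. We include the contribution of $X_0$ in $r_\circ$.

A *flow* consists of numbers $q_e\ge0$ for the moves and *parking* variables $s_\xi\ge0$, with $s_\xi=0$ unless $\xi$ is a shelter, such that
$$\sum_{e\text{ at }\xi}q_e+s_\xi=p_\circ(\xi)+\sum_eq_ep_e(\xi)\quad\text{for every node }\xi. \tag{3}$$
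Coordinate $0$ of $r_\circ+\sum_eq_er_e$ is the *value* of the flow, and the other coordinates are its *risks*. A flow is *feasible* if its risks are within the budgets. A node is *active* if the two sides of (3) are positive. A shelter is *split* if both $s_R>0$ and $\sum_{e\text{ at }R}q_e>0$.

A flow defines a chain on the active nodes, which chooses among the moves and parking in proportion to their variables. It stops when it parks or when a move does not end in a node. The flow is *proper* if this chain has no closed class in which it runs forever. In that case its balance equations have a unique solution, so the variables are the expected numbers of the corresponding choices.

**Lemma 7.** *Every flow can be made proper without changing its value, its risks or its split shelters.*

*Proof.* Let $K$ be such a closed class. Summing (3) over $K$ shows that nothing enters $K$ from outside or from the initial segment. The moves used in $K$ end in $K$, so they do not reach the target. Summing (3) over $K$ with each node weighted by the size of its label shows that they do not enlarge labels. Hence they carry no reward, and we may set their variables to zero. ∎

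The next lemma is proved in Appendix B.

**Lemma 8.** *Suppose that the split shelters of a proper flow have $n$ distinct labels. There is a controller with $2^k+n$ modes that executes each move $e$ an expected number $q_e$ of times and otherwise follows $\sigma$. Its probabilities in (P) are therefore the value and the risks of the flow.*

*The modes are the $2^k$ labels and one parked mode for each of the $n$ labels. The parked mode of $S$ follows $\sigma(\cdot,S)$ forever, and occurs only at states $x$ for which $(x,S)$ lies in a split shelter.*

The following counting argument is the one used to bound randomization in constrained MDPs, see [14].

**Theorem 9.** *There is a proper feasible flow with at most $k$ split shelters and value at least $P^\pi_\nu(\tau_A<\infty)$. Consequently, part 2 of Theorem 2 holds.*

*Proof.* Let $q_e$ be the expected number of executions of $e$ under $\pi'$. It is finite, because $\pi'$ follows $\sigma$ from time $N$ on and transient states have finitely many expected visits. Every arrival at a transient node is followed by a move. Every move at a shelter is preceded by its own arrival there. So (3) holds with some $s\ge0$, and we obtain a feasible flow with value $P^\pi_\nu(\tau_A<\infty)$.

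Now maximize the value over feasible flows. This is a finite linear program. It is bounded, as one sees by summing (3), since $e$ reaches the target with probability at most $1-\sum_\xi p_e(\xi)$. Add slack variables for the $k$ budgets and take an optimal basic solution.

The columns of its positive variables are linearly independent, and they vanish in the rows of inactive nodes. So the number of positive variables is at most $k$ plus the number of active nodes. Every active node has at least one positive variable, and every split shelter has at least two. Thus at most $k$ shelters are split. Lemmas 7 and 8 finish the proof. ∎

## 5 Controllers with fewer modes

Let $M=2^k-1+j$ with $1\le j\le k$. The other cases of part 1 of Theorem 2 are trivial or follow from Theorem 9.

We can save a mode by removing a split shelter, or by giving up the mode of the full label $[k]$ at some states. To compare these two losses, we let the controller pretend that all obstacles have been hit.

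Let $v(x)=\sup_\pi P_x^\pi(\tau_A<\infty)$. For a shelter $R=C\times\{S\}$, the states of $C$ reach each other almost surely, so $v$ has a constant value $v_R$ on $C$. A *cut flow* is defined like a flow, with two changes.

- Nodes with label $[k]$ are deleted. A move, or the initial segment, is stopped when the label becomes $[k]$. If this happens at $x$, it adds $v(x)$ to the value.
- Each shelter node $R=C\times\{S\}$ has a *release* variable $f_R\ge0$, added to the left side of (3). A release stops the chain, adds $v_R$ to the value, and adds $1$ to the risk of each obstacle outside $S$.

We call both kinds of stop an *exit*. The definition of a split shelter is unchanged, and Lemma 7 holds with the same proof.

Appendix B also covers cut flows. The controller then makes an expected number $f_R$ of releases at $R$, and enters mode $[k]$ at an exit. Its behavior in that mode can be chosen freely, because every obstacle has already been charged for such a run.

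**Lemma 10.** *If a feasible cut flow has value $W$ and $n$ split shelters, then*
$$V_M\ge\min\Big\{1,\frac j{n+1}\Big\}W.$$

*Proof.* We use induction on $n$, and we may assume that the flow is proper. Fix $\eta>0$. By Theorem 3, some stationary policy $\sigma^*$ reaches $A$ from every $x$ with probability at least $v(x)-\eta$. Mode $[k]$ will follow $\sigma^*$.

If the split shelters have at most $j-1$ distinct labels, Lemma 8 gives a feasible controller with at most $M$ modes and value at least $W-\eta$. So assume that they have at least $j$ labels. In particular $n\ge j$.

Let $R_1,\dots,R_n$ be the split shelters. Write $S_i,v_i,f_i,s_i$ for their labels, values of $v$, release variables and parking variables. Let $y_i>0$ be the total flow of the moves at $R_i$.

An *excursion from $R_i$* starts with a move at $R_i$, drawn in proportion to the flow. It then follows the chain on the nodes until the next arrival at a split shelter, or until the chain stops. For this excursion, let

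- $P_{il}$ be the probability of ending at $R_l$;
- $g_i$ be the probability of ending in an exit;
- $c_i$ be the expected contribution to the value;
- $h_{ib}$ be the expected contribution to the risk of obstacle $b$.

An exit accounts for every obstacle not yet hit, so
$$h_{ib}\ge g_i\quad\text{for }b\notin S_i. \tag{4}$$

Use the index $0$ for the part of the run before the first arrival at a split shelter. By the Markov property,
$$y_l+f_l+s_l=P_{0l}+\sum_{i=1}^ny_iP_{il},\qquad l=1,\dots,n. \tag{5}$$
The value and the risks are
$$c_0+\sum_i(y_ic_i+f_iv_i),\qquad h_{0b}+\sum_i\big(y_ih_{ib}+f_i\mathbf 1_{\{b\notin S_i\}}\big).$$

Conversely, any nonnegative solution $(y,f,s)$ of (5) gives a cut flow with these expressions as value and risks. To obtain it, add the expected counts of the initial part to $y_i$ times those of an excursion from each $R_i$. The proportions at the other nodes are unchanged, so no new split shelter appears.

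Put $a_i=y_i(c_i-g_iv_i)$.

*Case 1: some $a_i\le W/(n+1)$.* Decrease $y_i$ by $\Delta$, increase $f_i$ by $g_i\Delta$, and adjust $s$ to preserve (5). Then $s_i$ does not decrease, since $g_i+P_{ii}\le1$. Take the largest $\Delta\le y_i$ for which $s\ge0$. Now $y_i=0$ or some $s_l=0$, so at most $n-1$ shelters are split.

By (4), no risk increases. The value drops by $\Delta(c_i-g_iv_i)\le W/(n+1)$. The induction hypothesis gives
$$V_M\ge\frac jn\cdot\frac n{n+1}W .$$

*Case 2: all $a_i>W/(n+1)$.* Order the distinct labels $S_i$ by nondecreasing size and keep the first $j$. Let $K$ be the set of indices whose labels are kept. Since labels only grow, $P_{il}=0$ for $i\notin K$ and $l\in K$.

We can therefore set $y_i=f_i=0$ for $i\notin K$ and recompute those $s_i$ from (5), leaving the variables indexed by $K$ unchanged. No risk increases. Lemma 8 gives a feasible controller with $2^k+j=M+1$ modes.

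For a kept label $S$, let $C_S$ be the set of $x$ such that $(x,S)$ lies in a split shelter. Let $D$ be the intersection of these $j$ sets. Whenever the controller would be in mode $[k]$ at a state of $D$, put it in one of the parked modes instead. This affects only runs that have already exited, so feasibility is preserved.

Now mode $[k]$ does not occur on $D$, and at each state outside $D$ some parked mode does not occur. By Remark 4, $M$ modes suffice.

The function $v$ takes finitely many values on $D$. Let $t$ be the largest, with $t=0$ if $D$ is empty. There are $j$ indices $i\in K$ with $v_i\ge t$. This is clear if $D$ is empty. Otherwise take a maximizer $x\in D$ and, for each kept label $S$, the split shelter containing $(x,S)$.

After an exit at $x$, the modified controller reaches $A$ with probability at least $(v(x)-t)^+-\eta$. So its value is at least that of the cut flow with $v$ replaced by $(v-t)^+$ at exits, minus $\eta$. All contributions to this quantity are nonnegative. The excursions from $R_i$, for $i\in K$, contribute at least $y_i(c_i-g_it)$. For the $j$ indices above this is at least $a_i$. Hence $V_M\ge jW/(n+1)-\eta$.

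Since $\eta$ was arbitrary, the lemma follows. ∎

**Theorem 11.** *For $M=2^k-1+j$ and $1\le j\le k$, we have $V_M\ge\frac j{k+1}V$.*

*Proof.* Given a feasible $\pi$, take the flow of Theorem 9 and discard the variables at nodes with label $[k]$. Since labels only grow, this is a cut flow without releases. It has the same risks and at most $k$ split shelters.

Its value is no smaller, because the controller of Lemma 8 reaches $A$ with probability at most $v(x)$ after acquiring the full label at $x$. Apply Lemma 10 and take the supremum over $\pi$. ∎

This completes the proof of Theorem 2.

## 6 Infinite action sets

The setting of [1] allows countably many actions. There, no finite memory replaces the clock. The example below combines the one in [10] with a standard example for safety objectives, see [8].

**Proposition 12.** *For every $\delta\in(0,1/2]$ there is an instance of (P) with $k=1$, three states and countably many actions in which an optimal policy exists, $V=(1-\delta)^2$, and no controller with finitely many modes is feasible.*

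*Proof.* The states are the initial state $x$, a target and an absorbing obstacle. Action $n\ge0$ leaves $x$ with probability $2^{-n}$. On leaving, the process enters the obstacle with probability $\delta$ and the target otherwise. The budget is $\delta(1-\delta)$.

If $\theta$ is the probability of ever leaving $x$, the problem is to maximize $(1-\delta)\theta$ subject to $\theta\le1-\delta$. Playing $t+2$ at time $t$ gives $\theta\le1/2$, and playing $0$ gives $\theta=1$. A mixture of the two attains $\theta=1-\delta$.

A controller with finitely many modes leaves $x$ at each step with probability bounded away from zero. Hence it has $\theta=1$. ∎

## 7 Future work

Our controllers randomize their memory updates. The lower bound also applies to deterministic updates, but we do not know the exact trade-off for them. The examples of Section 3 rely on hard budgets, and it would be useful to know how many modes are saved when a fixed violation is tolerated. Finally, Proposition 6 uses countability through Theorem 3, so general state spaces require a different argument.

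## Appendix A. Proof of Proposition 6

We work in the augmented model. Write $|\cdot|$ for the $\ell_1$ norm and $r^{(t)}=r(Y_t,U_t)$. Let $z$ be the expected total reward of $\pi$. We will find a subspace $L$ within which $z$ can be moved in every direction, and a truncation whose error lies in $L$.

Consider the histories $h=(y_0,u_0,\dots,y_t,u_t)$ of positive probability under $\pi$. Let $\pi^h$ be the policy that starts at $y_t$, plays $u_t$, and continues as $\pi$ does after $h$. Let $z(h)$ be its expected total reward.

Delete all states and state-action pairs that occur in no such history. The remaining model is closed under its transitions. Define
$$L=\operatorname{span}\{z(h)-z(h'):h\text{ and }h'\text{ have the same last state}\}.$$
The class of $z(h)$ modulo $L$ depends only on the last state $y$ of $h$. Call it $Z(y)$. For every remaining pair,
$$Z(y)=r(y,u)+\sum_{y'}Q(y'|y,u)Z(y')\pmod L. \tag{6}$$

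Let $d(y)\le k+1$ be the quotient norm of $Z(y)$. A policy of the remaining model, with a given initial state or distribution, is *admissible* if $E[d(Y_t)]\to0$. We record three facts.

(a) The policies $\pi$ and $\pi^h$ are admissible. For them, $E[d(Y_t)]$ is at most $E\sum_{s\ge t}|r^{(s)}|$, which tends to zero.

(b) By iterating (6), an admissible policy from $y$ has expected total reward in the class $Z(y)$. From the original initial distribution, its expected total reward lies in $z+L$.

(c) The continuation of an admissible policy after a history of positive probability is admissible. Conversely, if all continuations at some fixed time are admissible, so is the policy, by bounded convergence.

Let $w(y)$ be the infimum of $E_y\sum_t|r^{(t)}|$ over admissible policies. Put $T_u\phi(y)=|r(y,u)|+\sum_{y'}Q(y'|y,u)\phi(y')$. From (a)–(c) and the finiteness of the action sets,
$$d\le w\le k+1,\qquad w(y)=\min_uT_uw(y). \tag{7}$$
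Also by (c), every admissible policy and every bounded stopping time $\zeta$ satisfy
$$E[w(Y_\zeta)]\le E\sum_{t\ge \zeta}|r^{(t)}|. \tag{8}$$

The next lemma applies Theorem 3 to a model with killing. Using value-preserving actions where the value vanishes is also an ingredient of [15].

**Lemma 13.** *Some stationary deterministic policy $\sigma$ is admissible from every remaining state and satisfies $E^\sigma_y\sum_t|r^{(t)}|\le\frac32w(y)$.*

*Proof.* Put $\kappa(y,u)=w(y)/T_uw(y)\in(0,1]$ if $w(y)>0$, and $\kappa(y,u)=0$ otherwise. Then $w=\kappa\,T_uw$ for every pair. For any policy let
$$K_t=\prod_{s\le t}\kappa(Y_s,U_s),\qquad J_a(y)=E_y\sum_tK_t^a|r^{(t)}|\quad(a=0,1,2),$$
with $K_t^0=1$. Iterating $w=\kappa\,T_uw$ gives
$$w(y)=E_y\sum_{t<n}K_t|r^{(t)}|+E_y[K_{n-1}w(Y_n)].$$
So $J_2\le J_1\le w$ for every policy. For admissible policies, (8) gives $J_1=w$. The Cauchy–Schwarz inequality gives $J_1^2\le J_0J_2$. Taking admissible policies with $J_0(y)\to w(y)$, we conclude that $\sup J_2=w$.

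Now $J_2$ is the expected total reward in the model with rewards $\kappa^2|r|$ and kernel $\kappa^2Q$, where the missing mass goes to a cemetery. Theorem 3 gives a stationary deterministic $\sigma$ for which $G=J_2^\sigma$ satisfies $\frac34w\le G\le w$.

Where $w(y)=0$, use (7) to redefine $\sigma(y)$ so that $T_\sigma w(y)=0$. This does not change $G$, since $\kappa=0$ there.

Let $\phi=3w-2G$, so that $0\le\phi\le\frac32w$. Where $w=0$, we have $T_\sigma\phi=0=\phi$. Elsewhere put $\lambda=1/\kappa\ge1$. Then $T_\sigma w=\lambda w$ and $T_\sigma G=\lambda^2G$, so
$$T_\sigma\phi-\phi=(\lambda-1)\big(3w-2(\lambda+1)G\big)\le0 .$$
Iteration gives $J_0^\sigma\le\phi\le\frac32w$.

Finally, $d\le w\le\frac43G\le\frac43J_0^\sigma$. The quantity $E^\sigma_y[J_0^\sigma(Y_t)]$ is the tail of a convergent series, so $\sigma$ is admissible. ∎

To prove the proposition, choose pairs $(h_i,h_i')$, each with a common last state, whose differences $b_i=z(h_i')-z(h_i)$ form a basis of $L$.

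Modify $\pi$ as follows. When $h_i$ occurs, that is, just after its last action has been drawn, follow $\pi^{h_i'}$ in place of $\pi^{h_i}$. This policy is admissible and has expected total reward $z+P^\pi_\nu(h_i)b_i$. Exchanging the two histories gives $z-P^\pi_\nu(h_i')b_i$.

Together with $\pi$, we obtain finitely many admissible policies whose expected total rewards have $z$ in the interior of their convex hull, relative to $z+L$.

Let $F_N$ be finite sets increasing to the remaining state space. Let $\zeta_N$ be the minimum of $N$ and the first time outside $F_N$. Then $\zeta_N\uparrow\infty$ on every path. Truncate each of the finitely many policies by following $\sigma$ from time $\zeta_N$ on.

The truncations are admissible by (c), so their expected total rewards lie in $z+L$ by (b). By Lemma 13 and (8), truncating a policy changes its expected total reward by at most
$$\frac52\,E\sum_{t\ge \zeta_N}|r^{(t)}|,$$
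which tends to zero. For large $N$, the convex hull of the truncated rewards therefore still contains $z$.

The corresponding mixture is $\pi'$, with $F=F_N$. Extend $\sigma$ arbitrarily to the deleted states. ∎

## Appendix B. Proof of Lemma 8

We treat flows and cut flows together, with $f_R=0$ for the former. Until it parks or exits, the controller stores the current label, and so knows the augmented state. It plays $\sigma$ except as specified below.

*Active transient nodes.* Here it draws a move in proportion to the $q_e$.

*Active shelters whose moves all have zero flow.* On entering such a shelter $R$, it releases with probability $f_R/(f_R+s_R)$. Otherwise it follows $\sigma$ forever without changing mode. The mode update can recognize the entry, because it sees both ends of a transition. An entry at time $0$ is handled by the initial kernel.

*Other active shelters.* For such an $R$, let $F_R=F\cap R$. Let $P_R$ be the transition matrix of the successive visits of $\sigma$ to $F_R$. It is finite, stochastic and irreducible.

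Prolong the initial segment and each move that ends in $R$, by following $\sigma$ until the process is in $F_R$. Let $a(y)$ be the resulting flow into $y\in F_R$, where move $e$ has weight $q_e$ and the initial segment has weight one. Fix $y_R\in F_R$ and put
$$o(y)=\sum_{e=(y,u)}q_e+\mathbf 1_{\{y=y_R\}}(s_R+f_R).$$
By (3), the vectors $a$ and $o$ have the same sum. Irreducibility then gives a solution $g$ of
$$g+o=a+gP_R. \tag{9}$$
Adding a large multiple of the invariant vector of $P_R$ makes $g$ strictly positive.

At $y\in F_R$, the controller chooses $\sigma(y)$ with weight $g(y)$ and each move $e=(y,u)$ with weight $q_e$. At $y_R$ it may also park, with weight $s_R$, or release, with weight $f_R$. Parking and releasing are drawn by the mode update on arrival. Parking switches to the parked mode of the label of $R$, which is needed only if $R$ is split.

Observe the process at the active transient nodes and the sets $F_R$, until it parks or exits. This is a finite substochastic chain. By (3) and (9), the total weights at its states solve its equations for the expected numbers of visits.

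A closed class of this chain that meets $F_R$ contains all of $F_R$, since $g>0$ and $P_R$ is irreducible. Any closed class in which the chain runs forever would therefore give such a class of nodes, which properness excludes.

Hence the equations have a unique solution. The expected numbers of moves and releases are $q_e$ and $f_R$. No reward is collected while following $\sigma$ inside a shelter, so the lemma follows. ∎
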